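\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\:}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact Identification and Root-$n$ Estimation\\ with Instrumental Processes in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental process can reveal how covariates act on an outcome even when a hidden process drives both. For Ornstein--Uhlenbeck systems, Pennig, Mogensen and Kilbertus proved that the drift of the outcome can be estimated consistently if the instrument controls the entire state and the observation gaps have a known, regular density. We replace both sufficient conditions by exact ones. With nondegenerate noise and a confounder of unknown dimension, the drift of the outcome is identified if and only if the outcome coordinates are reachable from the instrument. The effect of a confounded covariate can thus be identified although no instrument acts on it. A single estimator is $\sqrt n$-consistent and asymptotically normal for every identified coefficient, under every unknown non-arithmetic gap distribution. No such guarantee is possible for any arithmetic distribution. Finally, we construct confidence sets that are valid for every sample size and every instrument strength. On compact parameter sets they shrink at rate $n^{-1/2}$ under controllability, and no uniformly valid confidence set can shrink without it.
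\end{abstract}

\section{Introduction}
Instrumental variable (IV) methods use an external source of variation to separate a causal effect from hidden confounding. In a dynamical system this variation propagates: an input that enters at one coordinate later moves the coordinates downstream of it. One instrument can therefore carry information about many effects.

\citet{pennig} made this precise for stationary stochastic differential equations (SDEs). Their main theorem concerns Ornstein--Uhlenbeck (OU) systems observed at random times, and gives a consistent estimator of the drift of the outcome. It has two hypotheses. The outcomes and covariates must be jointly controllable from the instrument. The gaps between observations must have a known, bounded and continuous density that is positive on an interval $(0,T]$. The theorem gives no rate of convergence, and its authors leave inference with weak instruments open.

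Both hypotheses can fail in simple situations. In the glucose--insulin example of \citet{pennig}, suppose that a stress hormone is also recorded, which raises glucose but does not respond to insulin dosing, directly or indirectly. Adding it to the covariates destroys controllability. Moreover, successive measurements of a patient are separated by some minimal time, and the distribution of the gaps is rarely known.

We show that, in the linear model, neither feature prevents estimation at the parametric rate. This includes the effect of the hormone, on which no instrument acts. The reason is that the observed autocovariance has a singularity at lag zero which the confounder cannot alter. This singularity compares the effect of one coordinate on another with the effect in the opposite direction. If the instrument determines one of the two effects, the other follows.

Our \textbf{contributions} are the following.
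\begin{itemize}
\item We give a necessary and sufficient condition for identification of each drift coefficient. It holds at every system with nondegenerate noise, with no genericity assumption (Theorem~\ref{thm:id}).
\item We construct one estimator that is $\sqrt n$-consistent and asymptotically normal for all identified coefficients. It needs no knowledge of the gap distribution, the confounder's dimension or the reachable subspace (Theorem~\ref{thm:clt}). Its only condition on the gap distribution is necessary (Section~\ref{sec:examples}).
\item Under controllability, we obtain the same rate on non-resonant grids when the instrument is scalar, or more generally has a simple real spectrum (Theorem~\ref{thm:iv}).
\item We give finite-sample confidence sets that allow arbitrarily weak instruments, and prove that controllability is the exact condition for uniformly valid sets to shrink (Theorem~\ref{thm:cs}).
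\end{itemize}

\section{Instruments, Hidden Inputs and Sampling in Linear SDEs}

\xhdr{Instrumental processes.}
\citet{mogensen} and \citet{thams} develop IV methods for discrete-time series. We work in the continuous-time model of \citet{pennig} and use their lagged moment equations. \citet{vicente} identify drift coefficients from the stationary covariance alone, given the graph and the diffusion matrix. Their rank condition needs at least as many instruments as the outcome has observed parents. \citet{ruzayqat} prove asymptotic normality of an IV estimator for SDEs as the sampling step tends to zero. Their instruments correct the endogeneity of a weak-form regression rather than hidden confounding.

\xhdr{Reachability and short lags.}
It is classical that an input--output map determines at most the reachable part of a linear system \citep{kalman}. Short-lag correlations are used in network reconstruction. \citet{zhang15} recover the diffusion matrix from first derivatives, and \citet{zhang19} use fast noise to recover delayed interactions in the presence of hidden nodes. Proposition~\ref{prop:moments}(b) is an identity of this kind. Our identification theorem combines these two sources of information and shows that no other linear functional of the drift is identified.

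\xhdr{Sampling.}
Aliasing on a grid is discussed by \citet{phillips} and \citet{hansen}, and its removal by random sampling goes back to \citet{shapiro}. \citet{bosserhoff} prove asymptotic normality of a Whittle estimator for univariate CARMA models of given order under renewal sampling. They allow L\'evy noise, but assume a bounded continuous gap density, four moments of the gaps and an anti-aliasing condition. Our loss function adapts the integrated conditional moments of \citet{dominguez}.

\xhdr{Weak instruments.}
Inverting a test of a hypothesized effect is due to \citet{anderson}. \citet{imbens} obtain exact tests from the randomization of the instrument, and \citet{campi} use random inputs to obtain finite-sample confidence sets in discrete-time systems. We adapt this idea to an instrument whose law is unknown and whose path is unobserved between sampling times. Our impossibility argument is of the type used by \citet{dufour}.

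\section{Preliminaries}

\xhdr{Setup.}
Let $V=(Y,X)\in\R^a$, $a=d_y+d_x$, collect outcomes and covariates. Let $Z\in\R^{d_z}$ be the instrument and $U\in\R^{d_u}$ the confounder. A \emph{system} is the stationary solution of
\begin{equation}\label{eq:model}
\begin{aligned}
dV_t&=(A_cV_t+bZ_t+\beta_{vu}U_t)\,dt+\sigma_v\,dW^v_t,\\
dZ_t&=\beta_{zz}Z_t\,dt+\sigma_z\,dW^z_t,\\
dU_t&=\beta_{uu}U_t\,dt+\sigma_u\,dW^u_t,
\end{aligned}
\qquad
A_c=\begin{pmatrix}\beta_{yy}&\beta_{yx}\\ \beta_{xy}&\beta_{xx}\end{pmatrix},\quad
b=\begin{pmatrix}0\\ \beta_{xz}\end{pmatrix}.
\end{equation}
The Wiener processes are independent, $A_c,\beta_{zz},\beta_{uu}$ are Hurwitz, and $\sigma_v,\sigma_z,\sigma_u$ are diagonal. We write $\Sigma_v=\sigma_v\sigma_v^\top$ and $\Sigma_z=\sigma_z\sigma_z^\top$, and always assume $\Sigma_z\succ0$. The dimension $d_u$ is finite, arbitrary and unknown. This is the linear model of \citet{pennig}.

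The state splits into independent parts, $V=V^z+V^u+V^w$, where
\[
V^z_t=\int_{-\infty}^te^{A_c(t-s)}bZ_s\,ds,\quad
V^u_t=\int_{-\infty}^te^{A_c(t-s)}\beta_{vu}U_s\,ds,\quad
V^w_t=\int_{-\infty}^te^{A_c(t-s)}\sigma_v\,dW^v_s .
\]
The process $V^z$ takes values in the \emph{reachable subspace}
\[
\mathcal R=\operatorname{range}\begin{pmatrix}b&A_cb&\cdots&A_c^{a-1}b\end{pmatrix}.
\]
The system is \emph{controllable} if $\mathcal R=\R^a$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm of a matrix, and $e_i$ for the coordinate vectors.

\xhdr{Data.}
Put $O=(V,Z)\in\R^d$, $d=a+d_z$. We observe $(t_i,O_{t_i})$ for $i=1,\dots,n$, with $t_1=0$. The gaps $t_{i+1}-t_i$ are i.i.d.\ with an unknown law $Q$ on $(0,\infty)$, and are independent of the system. We call $Q$ \emph{arithmetic} if it is concentrated on $\{h,2h,\dots\}$ for some $h>0$; the largest such $h$ is its \emph{span}. Every law with a density is non-arithmetic, and so is the uniform law on $\{1,\sqrt2\}$. We assume no moments of $Q$.

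\xhdr{Objective.}
The target is $K=(\beta_{yy},\beta_{yx})$, the first $d_y$ rows of $A_c$. Two systems are \emph{equivalent} if their processes $O$ have the same law. A function of $A_c$ is \emph{identified} at a system if it takes the same value at all equivalent systems.

\section{Moment Conditions from the Instrument and from Lag Zero}
For $\tau\ge0$ define
\[
\Gamma(\tau)=\E[O_{t+\tau}O_t^\top],\qquad H(\tau)=\E[O_{t+\tau}Z_t^\top],\qquad F(\tau)=\E[V_{t+\tau}V_t^\top].
\]
Both $H$ and $F$ are blocks of $\Gamma$. Let $H_k$ and $F_k$ be their $k$th right derivatives at zero, and put
\[
M=\begin{pmatrix}A_c&b\\0&\beta_{zz}\end{pmatrix},\qquad E_z=\begin{pmatrix}0\\ I_{d_z}\end{pmatrix}.
\]
Part (a) below contains the covariance equation of \citet{pennig} and extends their span argument to uncontrollable systems.

\begin{proposition}[Moment identities]\label{prop:moments}
The following hold in every system.
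\begin{enumerate}
\item[(a)] We have $H(\tau)=e^{M\tau}H_0$, where
\begin{equation}\label{eq:sylvester}
H_0=\int_0^\infty e^{Ms}E_z\Sigma_ze^{\beta_{zz}^\top s}\,ds,\qquad MH_0+H_0\beta_{zz}^\top=-E_z\Sigma_z .
\end{equation}
The columns of $H_0,\dots,H_{d-1}$ span $\mathcal R\times\R^{d_z}$.
\item[(b)] We have $\Sigma_v=-(F_1+F_1^\top)$ and $A_c\Sigma_v-\Sigma_vA_c^\top=F_2^\top-F_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The process $O^z=(V^z,Z)$ equals $\int_{-\infty}^te^{M(t-s)}E_z\sigma_z\,dW^z_s$, and $O-O^z$ is independent of $Z$. The It\^o isometry gives the formulas for $H(\tau)$ and $H_0$. Integrating the derivative of the integrand gives the second equation in \eqref{eq:sylvester}.

Since $H_k=M^kH_0$, the span $\mathcal V$ in question is the smallest $M$-invariant subspace containing the range of $H_0$. By the second equation and $\Sigma_z\succ0$, it contains the range of $E_z$. By the first equation, any $M$-invariant subspace containing the range of $E_z$ contains $\mathcal V$. The smallest such subspace is $\mathcal R\times\R^{d_z}$.

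(b) The process $V^0=V^z+V^u$ has the mean-square derivative $A_cV^0+bZ+\beta_{vu}U$, which is mean-square continuous. Its autocovariance $F^0$ is therefore $C^2$ on $\R$. As $F^0(-\tau)=F^0(\tau)^\top$, its first derivative at zero is antisymmetric and its second is symmetric. So $F^0$ contributes to neither $F_1+F_1^\top$ nor $F_2^\top-F_2$.

The independent remainder $V^w$ has autocovariance $e^{A_c\tau}G$ for $\tau\ge0$, where $G=G^\top$ and $A_cG+GA_c^\top=-\Sigma_v$. This gives the first identity. The second follows from
\[
G(A_c^\top)^2-A_c^2G=(A_cG+GA_c^\top)A_c^\top-A_c(A_cG+GA_c^\top)=A_c\Sigma_v-\Sigma_vA_c^\top.\qedhere
\]
\end{proof}

It follows that $(A_c,b)$ solves the following linear equations in $(\bar A,\bar b)\in\R^{a\times d}$:
\begin{equation}\label{eq:linear}
\begin{aligned}
(\bar A,\bar b)H_k&=(I_a,0)H_{k+1},\qquad k=0,\dots,d-1,\\
(F_1+F_1^\top)\bar A^\top-\bar A(F_1+F_1^\top)&=F_2^\top-F_2 .
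\end{aligned}
\end{equation}
Their coefficients depend only on $\Gamma$. By Proposition~\ref{prop:moments}, their solution set is $(A_c+\mathcal D)\times\{b\}$, where
\begin{equation}\label{eq:D}
\mathcal D=\{D\in\R^{a\times a}:\ D\mathcal R=\{0\},\ \ D\Sigma_v=\Sigma_vD^\top\}.
\end{equation}

\section{The General Case: Partially Reachable Systems}

\xhdr{Identification.}
The equations \eqref{eq:linear} use only a few derivatives of $\Gamma$ at one point. Nevertheless, they determine every linear functional of $A_c$ that the full law of $O$ determines.

\begin{theorem}[Exact identification]\label{thm:id}
A linear functional of $A_c$ that vanishes on $\mathcal D$ is identified. If $\Sigma_v\succ0$, every other linear functional is unbounded over the equivalent systems. In that case
\[
(A_c)_{ij}\text{ is identified}\quad\Longleftrightarrow\quad e_i\in\mathcal R\ \text{ or }\ e_j\in\mathcal R,
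\]
and $K$ is identified if and only if
\begin{equation}\label{eq:reach}
\R^{d_y}\times\{0\}\subseteq\mathcal R .
\end{equation}
\end{theorem}

\emph{Proof sketch.}
Sufficiency follows from \eqref{eq:linear}. For necessity, we add strong mean reversion in the unreachable directions. We then cancel its effect on the observed law exactly, using $a-\dim\mathcal R$ new latent coordinates. Appendix~\ref{app:id} gives the construction and the full proof.

\medskip
Condition \eqref{eq:reach} asks for reachability of $d_y$ coordinates, where controllability asks for all $d_y+d_x$. If all entries of $A_c$ and $\beta_{xz}$ are free, both hold for almost all values. They differ in sparse systems. Draw an edge $j\to i$ when the drift of coordinate $i$ is allowed to depend on coordinate $j$.

\begin{corollary}[Graphical form]\label{cor:graph}
Fix a sparsity pattern of $(A_c,b)$ that leaves the diagonal of $A_c$ free, and let $\Sigma_v\succ0$. For almost all values of the free entries with $A_c$ Hurwitz, and for every confounder, $(A_c)_{ij}$ is identified if and only if $i$ or $j$ is a descendant of an instrument coordinate.
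\end{corollary}

The pattern is not assumed to be known. For a scalar outcome, one directed path from the instrument to the outcome thus generically identifies the effects of \emph{all} covariates. Controllability also requires a path to each covariate.

\xhdr{Estimation.}
We first estimate $\Gamma$ and then solve \eqref{eq:linear}. Short lags may never be observed. However, by the Cayley--Hamilton theorem, $\Gamma$ is an \emph{exponential polynomial}: for some $r\ge1$ and real $p_0,\dots,p_{r-1}$ it solves
\begin{equation}\label{eq:ode}
g^{(r)}=p_0g+p_1g'+\dots+p_{r-1}g^{(r-1)} .
\end{equation}
For $\theta=(p_0,\dots,p_{r-1},C_0,\dots,C_{r-1})$ with $C_j\in\R^{d\times d}$, let $g_\theta$ be the solution with $g^{(j)}(0)=C_j$. Let $\Theta_{r,m}$ be the compact set of those $\theta$ for which $\max_j|C_j|\le m$ and all roots of $z^r-\sum_jp_jz^j$ have modulus at most $m$.

Write $\Delta_{i,k}=t_{i+k}-t_i$. We measure the fit of a function $g$ by $L_n(g)\ge0$, where
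\begin{equation}\label{eq:loss}
L_n(g)^2=\sum_{k\ge1}2^{-k}\int_0^\infty\Big|\frac1n\sum_{i=1}^{n-k}\one\{\Delta_{i,k}\le s\}\big(O_{t_{i+k}}O_{t_i}^\top-g(\Delta_{i,k})\big)\Big|^2e^{-s^2}\,ds .
\end{equation}

\emph{First stage.} Order the integer pairs $1\le r\le m\le n$ by $m$ and then by $r$. Let $(\hat r,\hat m)$ be the first pair with $\min_{\theta\in\Theta_{r,m}}L_n(g_\theta)\le n^{-1/4}$, or $(1,1)$ if there is none. Let $\hat\theta_n$ be a measurable minimizer of $L_n(g_\theta)$ over $\Theta_{\hat r,\hat m+1}$.

\emph{Second stage.} Write \eqref{eq:linear} as $\mathbf Gx=\mathbf y$, with $x=\operatorname{vec}(\bar A,\bar b)$. Form $\widehat{\mathbf G}_n$ and $\widehat{\mathbf y}_n$ from $g_{\hat\theta_n}$ in place of $\Gamma$. Set the singular values of $\widehat{\mathbf G}_n$ below $n^{-1/4}$ to zero, and apply the pseudoinverse of the result to $\widehat{\mathbf y}_n$. Let $\widehat A_n$ be the $\bar A$-block of this vector, and $\widehat K_n$ its first $d_y$ rows.

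\begin{theorem}[Root-$n$ estimation of all identified effects]\label{thm:clt}
Let $Q$ be non-arithmetic. For every system and every vector-valued linear map $\ell$ that vanishes on $\mathcal D$, the sequence
\[
\sqrt n\,\big(\ell(\widehat A_n)-\ell(A_c)\big)
\]
converges in law to a centered, possibly degenerate, normal distribution. In particular, this holds for $\sqrt n\,(\widehat K_n-K)$ if the system is controllable, or if $\Sigma_v\succ0$ and \eqref{eq:reach} holds.
\end{theorem}

The proof is in Appendix~\ref{app:clt}. The theorem covers every system and gap law covered by the consistency theorem of \citet{pennig}, including singular $\Sigma_v$. For $\Sigma_v\succ0$, Theorems~\ref{thm:id} and~\ref{thm:clt} give a dichotomy. Either \eqref{eq:reach} holds and $\widehat K_n$ converges at rate $n^{-1/2}$, or no estimator of $K$ is consistent at all equivalent systems, even from a continuous record.

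\section{The Controllable Case: Grids and Confidence Sets}
The convergence in Theorem~\ref{thm:clt} holds at each fixed system. We now ask for guarantees that hold simultaneously over all confounders, and use only the instrument moments $H$.

By Proposition~\ref{prop:moments}(a), $H=H_\eta$ is a smooth function of $\eta=(A_c,\beta_{xz},\beta_{zz},\Sigma_z)$. This parameter ranges over the open set $\mathcal E$ on which $A_c$ and $\beta_{zz}$ are Hurwitz and the diagonal matrix $\Sigma_z$ is positive definite. Denote its true value by $\eta_0$.

\xhdr{Estimation.}
Define $L^z_n(\eta)$ by \eqref{eq:loss}, with $O_{t_{i+k}}Z_{t_i}^\top-H_\eta(\Delta_{i,k})$ inside the sum. Fix nonempty compact sets $\mathcal E_m\subset\operatorname{int}\mathcal E_{m+1}$ with union $\mathcal E$. Take the first $m\le n$ with $\min_{\mathcal E_m}L^z_n\le n^{-1/4}$, or $m=1$ if there is none. Let $\hat\eta_n$ minimize $L^z_n$ over $\mathcal E_{m+1}$.

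\begin{theorem}[Estimation from instrument moments]\label{thm:iv}
Let the system be controllable, and assume one of the following.
\begin{enumerate}
\item[(S1)] $Q$ is non-arithmetic.
\item[(S2)] $Q$ has span $h$, no two eigenvalues of $M$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$, and the eigenvalues of $\beta_{zz}$ are real and distinct.
\end{enumerate}
Then $\sqrt n\,(\hat\eta_n-\eta_0)$ converges in law to a centered normal distribution.
\end{theorem}

The condition on $M$ is the non-resonance condition of \citet{kalmanho}. For a scalar instrument, (S2) allows equidistant sampling at every step $h$ outside a discrete set, however coarse. The proof is in Appendix~\ref{app:iv}.

\xhdr{Confidence sets.}
Condition on the observation times, and write $\mathbf Z=(Z_{t_1},\dots,Z_{t_n})$. A candidate $\eta$ determines the Gaussian law $\mathbb P_\eta$ of $(V^z,Z)$. It therefore determines the linear maps and residuals
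\[
\mu_{\eta,i}(\mathbf z)=\E_\eta[V^z_{t_i}\mid\mathbf Z=\mathbf z],\qquad R_i(\eta)=V_{t_i}-\mu_{\eta,i}(\mathbf Z).
\]
Draw a fresh instrument record $\mathbf Z^*$ from $\mathbb P_\eta$, and put $V^*_{t_i}=R_i(\eta)+\mu_{\eta,i}(\mathbf Z^*)$. Let $L^{z*}_n(\eta)$ be the loss computed from these synthetic data. Let $c_n(\eta)$ be its $(1-\alpha)$-quantile given the real data, and define
\[
\mathcal S_n=\{\eta\in\mathcal E:\ L^z_n(\eta)\le c_n(\eta)\}.
\]
Projecting $\mathcal S_n$ gives a confidence set for $K$.

\begin{theorem}[Inference with weak instruments]\label{thm:cs}
Let $0<\alpha<1/2$, and let $\mathcal E'\subset\mathcal E$ be any compact set with $\eta_0$ in its interior.
\begin{enumerate}
\item[(a)] For every system, every $Q$ and every $n$, we have $\mathbb P(\eta_0\in\mathcal S_n)\ge1-\alpha$.
\item[(b)] Under the assumptions of Theorem~\ref{thm:iv}, $\sup_{\eta\in\mathcal S_n\cap\mathcal E'}|\eta-\eta_0|=O_p(n^{-1/2})$, with $\sup\emptyset=0$.
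\item[(c)] Let $\Sigma_v\succ0$ and $\mathcal R\ne\R^a$. There is $K'\ne K$ such that, for every $n$, any confidence set for $K$ with level $1-\alpha$ under all systems with $\eta\in\mathcal E'$ contains both $K$ and $K'$ with probability at least $1-2\alpha$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.}
At $\eta_0$ the residuals are independent of $\mathbf Z$, so redrawing $\mathbf Z$ preserves the law of the data. This gives (a). Part (b) follows from a bound on $c_n(\eta)$ that is uniform in $\eta$. For (c), a very fast confounder imitates the noise of $V$ and hides the singularity at lag zero from any fixed sample. The full proof is in Appendix~\ref{app:cs}.

\section{Examples}\label{sec:examples}

\xhdr{A confounded covariate needs no instrument of its own.}
Let $Z$ and $U$ be scalar OU processes, and consider
\[
\begin{aligned}
dY_t&=(-Y_t+X_{1,t}+\vartheta X_{2,t}+U_t)\,dt+dW^y_t,\\
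dX_{1,t}&=(-X_{1,t}+Z_t+U_t)\,dt+dW^{x_1}_t,\\
dX_{2,t}&=(-X_{2,t}+U_t)\,dt+dW^{x_2}_t .
\end{aligned}
\]
Here $\mathcal R=\operatorname{span}(e_1,e_2)$. The covariate $X_2$ is independent of $Z$, and $H$ does not depend on $\vartheta$. So the instrument moments alone say nothing about $\vartheta$. They do show that $Y$ has no effect on $X_2$, because $e_1\in\mathcal R$. Proposition~\ref{prop:moments}(b) then gives $\vartheta=(F_2)_{31}-(F_2)_{13}$. By Theorem~\ref{thm:clt}, we can estimate $\vartheta$ at rate $n^{-1/2}$ even if the gaps are uniform on $\{1,\sqrt2\}$.

\xhdr{Every arithmetic gap law fails for some controllable system.}
Take $d_y=d_x=d_z=1$ and no confounding. For $q\in\{1,5/4\}$, put $M_q=-\tfrac12I+J_q$, where
\[
J_q=\begin{pmatrix}1-q&q&0\\-q/9&q-1&2-8q/9\\0&0&0\end{pmatrix},\qquad
\Gamma_0=\begin{pmatrix}37&2&1\\2&5&1\\1&1&1\end{pmatrix}.
\]
Multiplying out gives
\[
M_q\Gamma_0+\Gamma_0M_q^\top=-\operatorname{diag}(70q-37,\ 11-70q/9,\ 1).
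\]
The three listed entries are positive for both values of $q$, and we take them as the squared diffusion coefficients. In both cases the upper left $2\times2$ block of $J_q$ has trace $0$ and determinant $1/9$. So $J_q$ has the eigenvalues $0$ and $\pm\mathrm i/3$, the matrix $M_q$ is Hurwitz, and $e^{6\pi J_q}=I$.

Both systems are controllable, since $\beta_{yx}\beta_{xz}\ne0$. Both have $\Gamma(6\pi k)=e^{-3\pi k}\Gamma_0$ for all integers $k\ge0$, so their laws on the grid $6\pi\mathbb Z$ agree. Yet $\beta_{yx}$ is $1$ in one system and $5/4$ in the other. Rescaling time gives such a pair for every span $h$. Hence Theorem~\ref{thm:clt} does not extend to any arithmetic $Q$, whatever the estimator.

\section{Conclusion}
For confounded OU systems with nondegenerate noise and non-arithmetic sampling, reachability of the outcome is the exact condition for identification, and it already gives asymptotically normal estimation at rate $n^{-1/2}$. Controllability is the exact condition for uniformly valid confidence sets to shrink on compact parameter sets.

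The necessity statements treat the confounder as unrestricted within the model. A known bound on $d_u$, or known zeros in the drift, may identify more. Our estimators solve nonconvex problems, whereas that of \citet{pennig} has a closed form, and we do not claim that their asymptotic variance is minimal. Efficient estimation and an exact criterion for nonlinear drifts are left for future work.

\subsection*{AI use statement}
This paper was written by an AI system.

\subsection*{Reproducibility statement}
All results are proved in the main text or the appendices. No numerical experiments were run, and the examples can be checked by hand.

\appendix

\section{Proof for Theorem~\ref{thm:id} and Corollary~\ref{cor:graph}}\label{app:id}

\subsection{Step 1: The possible directions}
Equivalent systems share $\Gamma$, and hence share the equations \eqref{eq:linear}. Their matrices $A_c$ therefore differ by an element of $\mathcal D$. This proves the first claim.

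From now on let $\Sigma_v\succ0$. If $\mathcal R=\R^a$, then $\mathcal D=\{0\}$ and we are done. Otherwise put $\nu=a-\dim\mathcal R$. Choose $N\in\R^{a\times\nu}$ with range $\mathcal R^\perp$ and $N^\top\Sigma_vN=I$. A matrix $D$ lies in $\mathcal D$ exactly when $\Sigma_v^{-1}D$ is symmetric and vanishes on $\mathcal R$. Thus
\begin{equation}\label{eq:Dform}
\mathcal D=\{\Sigma_vNSN^\top:\ S\in\R^{\nu\times\nu}\text{ symmetric}\}.
\end{equation}
Since $\mathcal R=\ker N^\top$ is $A_c$-invariant and contains the range of $b$, we have
\[
N^\top b=0,\qquad N^\top A_c=A_2N^\top
\]
for some $A_2\in\R^{\nu\times\nu}$. This matrix represents $A_c$ on $\R^a/\mathcal R$, so it is Hurwitz.

\subsection{Step 2: An equivalent system}
Take any symmetric $P\succ0$ with $2\|A_2\|\|P\|<1$, and put
\[
B=\Sigma_vNP^{-1},\qquad \widetilde A_c=A_c-BN^\top,\qquad \Lambda=I-A_2P-PA_2^\top\succ0 .
\]
The matrix $\widetilde A_c$ agrees with $A_c$ on $\mathcal R$, and $N^\top\widetilde A_c=(A_2-P^{-1})N^\top$. The symmetric part of $A_2-P^{-1}$ is negative definite, so $\widetilde A_c$ is Hurwitz.

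Keep $Z$ and $U$. With a new independent Wiener process $W^\zeta$, take the stationary solution of
\[
\begin{aligned}
d\zeta_t&=(A_2\zeta_t+N^\top\beta_{vu}U_t)\,dt+\Lambda^{1/2}\,dW^\zeta_t,\\
d\widetilde V_t&=(\widetilde A_c\widetilde V_t+bZ_t+\beta_{vu}U_t+B\zeta_t)\,dt+\sigma_v\,dW^v_t .
\end{aligned}
\]
This is a system of the form \eqref{eq:model} with confounder $(U,\Lambda^{-1/2}\zeta)$. Indeed, the drift of this confounder is block triangular and Hurwitz, and its diffusion matrix is $\operatorname{diag}(\sigma_u,I)$.

We compare transfer functions at $s=\mathrm i\omega$, $\omega\in\R$. Put $\Omega=(sI-A_2)^{-1}$ and $\Psi=I+B\Omega N^\top$. Then $\Psi(sI-A_c)=sI-A_c+BN^\top=sI-\widetilde A_c$, that is,
\begin{equation}\label{eq:transfer}
(sI-\widetilde A_c)^{-1}\Psi=(sI-A_c)^{-1}.
\end{equation}
The transfer function from $Z$ to $\widetilde V$ is $(sI-\widetilde A_c)^{-1}b$, and $b=\Psi b$. The one from $U$ to $\widetilde V$, including the route through $\zeta$, is $(sI-\widetilde A_c)^{-1}\Psi\beta_{vu}$. By \eqref{eq:transfer}, both agree with those of the original system.

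Hence $\widetilde V=V^z+V^u+\widetilde V^w$, where $\widetilde V^w$ is driven by $(W^v,W^\zeta)$ and is independent of $(Z,U)$. Up to the factor $1/(2\pi)$, its spectral density is
\[
(sI-\widetilde A_c)^{-1}\big(\Sigma_v+B\Omega\Lambda\Omega^*B^\top\big)\big((sI-\widetilde A_c)^{-1}\big)^* .
\]
Using $\Sigma_vN=BP$, $N^\top\Sigma_vN=I$ and $\bar s=-s$, we find
\[
\begin{aligned}
\Psi\Sigma_v\Psi^*-\Sigma_v
&=B(\Omega P+P\Omega^*+\Omega\Omega^*)B^\top\\
&=B\Omega\big(P(sI-A_2)^*+(sI-A_2)P+I\big)\Omega^*B^\top
=B\Omega\Lambda\Omega^*B^\top .
\end{aligned}
\]
By \eqref{eq:transfer} again, the centered Gaussian processes $\widetilde V^w$ and $V^w$ have the same spectral density. So $(\widetilde V,Z)$ and $(V,Z)$ have the same law.

\subsection{Step 3: Reading off the criterion}
Let $\ell$ be a linear functional that does not vanish on $\mathcal D$. Positive definite matrices span the symmetric matrices, so \eqref{eq:Dform} gives some $S\succ0$ with $\ell(\Sigma_vNSN^\top)\ne0$. For all large $\lambda$, Step~2 applies to $P=(\lambda S)^{-1}$. It gives equivalent systems with
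\[
\ell(\widetilde A_c)=\ell(A_c)-\lambda\,\ell(\Sigma_vNSN^\top),
\]
and these values are unbounded.

Next, put $x=N^\top e_i$ and $y=N^\top e_j$. The $(i,j)$ entry of $\Sigma_vNSN^\top$ is $(\Sigma_v)_{ii}\,x^\top Sy$. It vanishes for all symmetric $S$ if $x=0$ or $y=0$. Otherwise $S=xy^\top+yx^\top$ gives $x^\top Sy=|x|^2|y|^2+(x^\top y)^2>0$. This proves the criterion for entries.

Under \eqref{eq:reach}, all entries of $K$ satisfy this criterion. If \eqref{eq:reach} fails, then $e_i\notin\mathcal R$ for some $i\le d_y$, and the entry $(A_c)_{ii}$ of $K$ is not identified. \qed

\subsection{The graphical form}
Let $\mathcal I$ be the set of coordinates of $V$ that descend from an instrument coordinate. Clearly $\mathcal R\subseteq\operatorname{span}\{e_i:i\in\mathcal I\}$. It suffices to prove equality for almost all parameter values. This is a case of structural controllability \citep{lin}, and we include the argument. Equality means that some minor of the controllability matrix is nonzero. Minors are polynomials, so one parameter value with equality is enough.

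Keep only a directed forest that is rooted at the instruments and spans $\mathcal I$. Give its edges weight one, and give $A_c$ distinct diagonal entries $\lambda_j$. On $\mathcal I$, the left eigenvector $w$ for $\lambda_i$ satisfies $(\lambda_i-\lambda_j)w_j=\sum_{l\text{ child of }j}w_l$. Its support therefore consists of $i$ and the ancestors of $i$ in $\mathcal I$. Exactly one of these receives an edge from an instrument, so $w^\top b\ne0$. If the reachable subspace were proper in $\R^{\mathcal I}$, its orthogonal complement would contain a left eigenvector with $w^\top b=0$. \qed

\section{Asymptotic Normality in the General Case}\label{app:clt}
Throughout, $c$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

Let $\mathbb B$ be the Banach space of continuous $g:[0,\infty)\to\R^{d\times d}$ with finite norm $\sup_\tau e^{-\tau^2/4}|g(\tau)|$. Let $\mathbb H$ be the Hilbert space of matrix-valued functions $\phi(k,s)$ with $\|\phi\|^2=\sum_{k\ge1}2^{-k}\int_0^\infty|\phi(k,s)|^2e^{-s^2}ds<\infty$. Define
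\[
(T_ng)(k,s)=\frac1n\sum_{i=1}^{n-k}\one\{\Delta_{i,k}\le s\}g(\Delta_{i,k}),\qquad
(Tg)(k,s)=\int_{[0,s]}g\,dQ^{*k},
\]
\[
\xi_n(k,s)=\frac1n\sum_{i=1}^{n-k}\one\{\Delta_{i,k}\le s\}\big(O_{t_{i+k}}O_{t_i}^\top-\Gamma(\Delta_{i,k})\big).
\]
Both $|T_ng(k,s)|$ and $|Tg(k,s)|$ are at most $e^{s^2/4}\|g\|_{\mathbb B}$. So the operators $T_n,T:\mathbb B\to\mathbb H$ are bounded by a deterministic constant, and
\begin{equation}\label{eq:lossH}
L_n(g)=\|\xi_n-T_n(g-\Gamma)\| .
\end{equation}

\subsection{Step 1: The observed lags determine an exponential polynomial}
Let $\mathcal T$ be the set of nonempty finite sums of points in the support of $Q$.

\begin{lemma}\label{lem:unique}
Let $g$ be an exponential polynomial with $Tg=0$. If $Q$ is non-arithmetic, then $g\equiv0$. If $Q$ has span $h$, then $g(kh)=0$ for all integers $k\ge0$.
\end{lemma}

\begin{proof}
For each $k$, the function $s\mapsto Tg(k,s)$ is right-continuous and vanishes almost everywhere, so it vanishes everywhere. Thus $g=0$ holds $Q^{*k}$-almost everywhere and, by continuity, on the support of $Q^{*k}$. Hence $g=0$ on $\mathcal T$.

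Let $Q$ be non-arithmetic. The group $\mathcal T-\mathcal T$ contains $\mathcal T$, so it is not of the form $h\mathbb Z$ and is dense in $\R$. We now use de la Vall\'ee Poussin's classical argument on closely spaced zeros. Let $f$ be an entry of $g$, satisfying \eqref{eq:ode}. Choose $\delta>0$ with $\delta\max(1,\sum_j|p_j|)<1$, and $x,y\in\mathcal T$ with $0<y-x<\delta/r$. The points $jy+(r-j)x$, $0\le j\le r$, are $r+1$ zeros of $f$ in an interval $I$ of length less than $\delta$. By Rolle's theorem, each of $f,\dots,f^{(r-1)}$ has a zero in $I$. So $m=\max_{j<r}\sup_I|f^{(j)}|$ satisfies $m\le\delta\max(1,\sum_j|p_j|)\,m$. Therefore $m=0$ and $f\equiv0$.

If $Q$ has span $h$, then $\mathcal T$ contains $kh$ for all large $k$. The sequence $g(kh)$ satisfies a linear recurrence whose characteristic roots have the form $e^{\lambda h}\ne0$. Running the recurrence backwards gives the claim.
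\end{proof}

\subsection{Step 2: The empirical moments}
We use three standard facts about strong mixing coefficients $\mathfrak a$.
\begin{itemize}
\item For two jointly Gaussian families, $\mathfrak a$ is at most the largest correlation between their closed linear spans \citep{kolmogorov}.
\item For real random variables, $|\operatorname{Cov}(\psi,\psi')|\le c\,\mathfrak a(\sigma(\psi),\sigma(\psi'))^{1/2}\|\psi\|_4\|\psi'\|_4$ with an absolute constant $c$ \citep{davydov}.
\item Let $(\psi_i)$ be stationary and centered, with $\E\psi_1^4<\infty$ and $\sum_m\mathfrak a(m)^{1/2}<\infty$. Then the variance of $n^{-1/2}\sum_{i\le n}\psi_i$ converges, and this sum converges in law to the centered normal distribution with the limiting variance, which may be zero \citep[Theorem~18.5.3]{ibragimov}.
\end{itemize}

\begin{lemma}\label{lem:emp}
The following hold for every gap law $Q$.
\begin{enumerate}
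\item[(i)] $\E\|\xi_n\|^2\le c/n$.
\item[(ii)] For every $\phi\in\mathbb H$, the sequence $\sqrt n\langle\xi_n,\phi\rangle$ has a centered normal limit.
\item[(iii)] For every compact $\mathcal G\subset\mathbb B$, $\sup_{g\in\mathcal G}\|T_ng-Tg\|\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf S=(O,U)$ be the full state and $A$ its drift matrix. Let $\psi$ have variance one and lie in the closed linear span of $(\mathbf S_t)_{t\ge\tau}$. By the Markov property, its conditional mean given $(\mathbf S_t)_{t\le\tau}$ is $w^\top\mathbf S_\tau$, with $w$ in the range of $\operatorname{Cov}(\mathbf S_0)$. This has variance at most one, so $|w|\le c$. Its conditional mean given $(\mathbf S_t)_{t\le0}$ is $w^\top e^{A\tau}\mathbf S_0$. By the first fact, $\mathbf S$ has mixing coefficients at most $ce^{-\kappa\tau}$.

Mixing passes to the stationary sequence $\chi_i=(O_{t_i},\Delta_{i,1})$, as in \citet{brandes}. Take one event in $\sigma(\chi_l:l\le i)$ and one in $\sigma(\chi_l:l\ge i+m)$. Given the gaps, their indicators have covariance at most $ce^{-\kappa\Delta_{i,m}}$ in absolute value. By stationarity of $O$, their conditional probabilities depend on disjoint sets of gaps, and so are independent. Thus $\mathfrak a(m)\le c\gamma^m$, where $\gamma=\E e^{-\kappa\Delta_{1,1}}<1$.

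(i) The $i$th summand of $\xi_n(k,s)$ is a centered function of $\chi_i,\dots,\chi_{i+k}$. Its fourth moment is bounded uniformly in $(k,s)$. The second fact gives $\E|\xi_n(k,s)|^2\le ck/n$. Integrate over $s$ and sum over $k$.

(ii) Split $\sqrt n\langle\xi_n,\phi\rangle$ into the terms with $k\le k_0$ and the rest. By the last bound, the rest has second moment at most $c\|\phi\|^2\sum_{k>k_0}k2^{-k}$, uniformly in $n$. Up to boundary terms that vanish in $L^2$, the first part is $n^{-1/2}\sum_{i\le n}\psi_i$. Here $\psi_i$ is a fixed centered function of $\chi_i,\dots,\chi_{i+k_0}$ with a finite fourth moment. By the third fact, this part has a normal limit. The bound on the rest shows that the limiting standard deviations are a Cauchy sequence in $k_0$. Letting $k_0\to\infty$ proves (ii).

(iii) For fixed $g$, $k$ and $s$, the summands of $T_ng(k,s)$ are bounded and $k$-dependent. So $T_ng(k,s)\to Tg(k,s)$ in $L^2$, and dominated convergence gives $\E\|T_ng-Tg\|^2\to0$. The operators are uniformly bounded, so a finite net extends this to $\mathcal G$.
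\end{proof}

\subsection{Step 3: Minimum-distance fitting}

\begin{lemma}\label{lem:md}
Let $\theta\mapsto g_\theta\in\mathbb B$ be $C^1$ on an open subset of a Euclidean space, and let $\Theta$ be a compact subset of it.
\begin{enumerate}
\item[(a)] The probability that $\min_\Theta L_n(g_\theta)\le n^{-1/4}$ tends to one if $g_\theta=\Gamma$ for some $\theta\in\Theta$. It tends to zero if $Tg_\theta\ne T\Gamma$ for all $\theta\in\Theta$.
\item[(b)] Let $\Gamma=g_{\theta_0}$, with $\theta_0$ in the interior of $\Theta$. Suppose that $Tg_\theta\ne T\Gamma$ for all other $\theta\in\Theta$, and that $J=T\,\partial g_{\theta_0}$ is injective. Then, with probability tending to one,
\begin{equation}\label{eq:lower}
|\theta-\theta_0|\le c\,\big(L_n(g_\theta)+\|\xi_n\|\big)\qquad\text{for all }\theta\in\Theta .
\end{equation}
Every minimizer $\hat\theta_n$ over $\Theta$ satisfies
\[
\sqrt n\,(\hat\theta_n-\theta_0)=(J^*J)^{-1}J^*\sqrt n\,\xi_n+o_p(1),
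\]
and this sequence has a centered normal limit.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:emp}(iii), $T_ng_\theta$ and $T_n\partial g_\theta$ converge in probability, uniformly on compact sets of parameters.

(a) In the first case, the minimum is at most $\|\xi_n\|=O_p(n^{-1/2})$. In the second, \eqref{eq:lossH} shows that it converges in probability to $\min_\Theta\|T(g_\theta-\Gamma)\|>0$.

(b) Let $s_0>0$ be the smallest singular value of $J$. On a small enough ball around $\theta_0$, we have $\|T_n\partial g_\theta-J\|\le s_0/2$ with probability tending to one. Integrating along segments then gives $\|T_n(g_\theta-\Gamma)\|\ge s_0|\theta-\theta_0|/2$ on this ball. On the rest of $\Theta$, uniform convergence bounds this norm below by a positive constant, with probability tending to one. Since $\Theta$ is bounded, \eqref{eq:lossH} yields \eqref{eq:lower}.

As $L_n(g_{\hat\theta_n})\le\|\xi_n\|$, we obtain $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. With probability tending to one, the first-order condition therefore holds:
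\[
\widehat J^*\big(\xi_n-\bar J(\hat\theta_n-\theta_0)\big)=0,\qquad
\widehat J=T_n\partial g_{\hat\theta_n},\quad
\bar J=\int_0^1T_n\partial g_{\theta_0+t(\hat\theta_n-\theta_0)}\,dt .
\]
Both $\widehat J$ and $\bar J$ converge to $J$ in probability, which gives the expansion. Normality follows from Lemma~\ref{lem:emp}(ii) and the Cram\'er--Wold device.
\end{proof}

The families $g_\theta$ and $H_\eta$ of the main text are $C^1$ as maps into $\mathbb B$. Indeed, they are built from matrix exponentials, so their first two parameter derivatives are bounded by $ce^{c\tau}$, locally uniformly in the parameter.

\subsection{Step 4: Proof of Theorem~\ref{thm:clt}}

\xhdr{The order is selected correctly.}
The real polynomials $p$ with $p(d/d\tau)\Gamma=0$ form a nonzero proper ideal. Let $p_\Gamma$ be its monic generator and $r_0$ its degree. Then $\Gamma,\Gamma',\dots,\Gamma^{(r_0-1)}$ are linearly independent over $\R$, and $\Gamma=g_{\theta_0}$ for exactly one parameter $\theta_0$ of order $r_0$. Let $m_0$ be the smallest integer $m\ge r_0$ with $\theta_0\in\Theta_{r_0,m}$.

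Suppose $Tg_\theta=T\Gamma$ for some $\theta\in\Theta_{r,m}$ with $r\le m$. The difference $g_\theta-\Gamma$ is an exponential polynomial, so $g_\theta=\Gamma$ by Lemma~\ref{lem:unique}. Then $p_\Gamma$ divides the polynomial of $\theta$, and $C_j=\Gamma^{(j)}(0)$. This gives $r\ge r_0$ and $\theta_0\in\Theta_{r_0,m}$, so $m\ge m_0$. Thus no pair preceding $(r_0,m_0)$ contains such a $\theta$. There are finitely many preceding pairs, and Lemma~\ref{lem:md}(a) gives $\mathbb P((\hat r,\hat m)=(r_0,m_0))\to1$.

\xhdr{The first stage is asymptotically normal.}
Roots depend continuously on coefficients, so $\theta_0$ is interior to $\Theta_{r_0,m_0+1}$. By the above, it is the only point of this set with $Tg_\theta=T\Gamma$.

To see that $J$ is injective, let $\dot g$ be the derivative of $g_\theta$ at $\theta_0$ in a direction $(\dot p_j,\dot C_j)_{j<r_0}$. Differentiating \eqref{eq:ode} gives
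\[
p_\Gamma(d/d\tau)\,\dot g=\sum_{j<r_0}\dot p_j\Gamma^{(j)},\qquad \dot g^{(j)}(0)=\dot C_j .
\]
In particular $p_\Gamma(d/d\tau)^2\dot g=0$, so $\dot g$ is an exponential polynomial. If $T\dot g=0$, then $\dot g\equiv0$ by Lemma~\ref{lem:unique}. Hence all $\dot C_j$ vanish, and all $\dot p_j$ vanish by linear independence. Lemma~\ref{lem:md}(b) now shows that $\sqrt n(\hat\theta_n-\theta_0)$ has a centered normal limit.

\xhdr{The second stage is smooth.}
All derivatives $g_\theta^{(k)}(0)$ are polynomials in $\theta$. By the delta method, $\sqrt n(\widehat{\mathbf G}_n-\mathbf G,\widehat{\mathbf y}_n-\mathbf y)$ has a centered normal limit. The singular values of $\widehat{\mathbf G}_n$ are thus within $O_p(n^{-1/2})$ of those of $\mathbf G$. With probability tending to one, the threshold keeps exactly $\operatorname{rank}\mathbf G$ of them.

Let $f(z)=0$ in a small complex neighborhood of zero, and $f(z)=1/z$ near the nonzero eigenvalues of $\mathbf G^\top\mathbf G$. With probability tending to one, the second-stage output is
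\[
f(\widehat{\mathbf G}_n^\top\widehat{\mathbf G}_n)\,\widehat{\mathbf G}_n^\top\widehat{\mathbf y}_n .
\]
By Cauchy's integral formula for matrix functions, this is a smooth function of $(\widehat{\mathbf G}_n,\widehat{\mathbf y}_n)$ near $(\mathbf G,\mathbf y)$. Its value at that point is $\mathbf G^\dagger\mathbf y$, which solves \eqref{eq:linear}. So this value equals $\operatorname{vec}(A_c+D,b)$ for some $D\in\mathcal D$. By the delta method, $\sqrt n(\widehat A_n-A_c-D)$ has a centered normal limit. Applying $\ell$ and using $\ell(D)=0$ proves the main claim.

Finally, $\mathcal D=\{0\}$ under controllability. If $\Sigma_v\succ0$ and \eqref{eq:reach} holds, the first $d_y$ rows of every $D\in\mathcal D$ vanish, by Appendix~\ref{app:id}. In both cases we may take $\ell(A_c)=K$. \qed

\section{Proof for Theorem~\ref{thm:iv}}\label{app:iv}
Lemmas~\ref{lem:unique}--\ref{lem:md} hold unchanged when all matrices are restricted to their last $d_z$ columns, with $H$ in place of $\Gamma$. It suffices to verify two claims.
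\begin{enumerate}
\item[(I)] If $TH_{\tilde\eta}=TH$ with $\tilde\eta\in\mathcal E$, then $\tilde\eta=\eta_0$.
\item[(II)] If the derivative $\dot H$ of $H_\eta$ at $\eta_0$ in a direction $(\dot M,\dot\Sigma_z)$ satisfies $T\dot H=0$, then that direction is zero.
\end{enumerate}
Indeed, by (I) and Lemma~\ref{lem:md}(a), the selected index is the first $m$ with $\eta_0\in\mathcal E_m$, with probability tending to one. Lemma~\ref{lem:md}(b) then applies on $\mathcal E_{m+1}$. Both $H_{\tilde\eta}-H$ and $\dot H$ are exponential polynomials, so we can use Lemma~\ref{lem:unique}.

\xhdr{Case (S1).}
In (I) we obtain $H_{\tilde\eta}\equiv H$, hence $(\widetilde M-M)H(\tau)=0$ for all $\tau$. By controllability and Proposition~\ref{prop:moments}(a), the columns of the matrices $H(\tau)$ span $\R^d$. So $\widetilde M=M$, and \eqref{eq:sylvester} gives $\widetilde\Sigma_z=\Sigma_z$.

In (II) we obtain $\dot H\equiv0$. Differentiating $H'=MH$ in the parameter gives $\dot MH(\tau)=0$, so $\dot M=0$. Differentiating \eqref{eq:sylvester} gives $\dot\Sigma_z=0$.

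\xhdr{Case (S2).}
Put $\Phi=e^{Mh}$. By non-resonance, $z\mapsto e^{hz}$ is injective on a neighborhood of the spectrum of $M$, and has a holomorphic inverse on the image. So $M$ is a polynomial in $\Phi$. Consequently, the columns of $H(kh)=\Phi^kH_0$, $k\ge0$, span $\R^d$.

In (I) we obtain $H_{\tilde\eta}(kh)=H(kh)$ for all $k\ge0$. Hence $H_{\tilde\eta}(0)=H_0$ and $(e^{\widetilde Mh}-\Phi)H(kh)=0$, so $e^{\widetilde Mh}=\Phi$. In particular, $e^{\tilde\beta_{zz}h}=e^{\beta_{zz}h}$, and this matrix has distinct positive eigenvalues. Both $\tilde\beta_{zz}$ and $\beta_{zz}$ commute with it, so both are real and diagonal in its real eigenbasis. They are therefore equal.

The last $d_z$ rows of the second equation in \eqref{eq:sylvester} now give $\widetilde\Sigma_z=\Sigma_z$, and the whole equation gives $(\widetilde M-M)H_0=0$. Both $\widetilde M$ and $M$ commute with $\Phi$. So $(\widetilde M-M)\Phi^kH_0=0$ for all $k$, and $\widetilde M=M$.

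In (II) we obtain $\dot H(kh)=0$ for all $k\ge0$. Differentiating $H((k+1)h)=\Phi H(kh)$ gives
\[
0=\dot\Phi=\int_0^he^{M(h-s)}\dot Me^{Ms}\,ds .
\]
As a linear map of $\dot M$, the right side has the eigenvalues $\int_0^he^{\lambda(h-s)+\lambda's}ds$, where $\lambda,\lambda'$ are eigenvalues of $M$. These are nonzero by non-resonance. So $\dot M=0$, and \eqref{eq:sylvester} gives $\dot\Sigma_z=0$. \qed

\section{Proof for Theorem~\ref{thm:cs}}\label{app:cs}

\subsection{Step 1: Coverage}
Condition on the times. At the true parameter,
\[
R_i(\eta_0)=\big(V^z_{t_i}-\mu_{\eta_0,i}(\mathbf Z)\big)+V^u_{t_i}+V^w_{t_i}.
\]
The bracketed terms are jointly independent of $\mathbf Z$, because they are Gaussian regression residuals. The other terms are independent of $(V^z,Z)$. So $\mathbf R=(R_i(\eta_0))_{i\le n}$ is independent of $\mathbf Z$.

Given the times and $\mathbf R$, the real and synthetic data thus have the same law. Moreover, $c_n(\eta_0)$ depends only on the times and $\mathbf R$. It is therefore a conditional $(1-\alpha)$-quantile of $L^z_n(\eta_0)$, which proves (a).

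\subsection{Step 2: Size of the set}
All constants in this step are uniform over $\eta\in\mathcal E'$. By compactness, $\|e^{M\tau}\|\le ce^{-\kappa\tau}$ on this set. The autocovariance of $O^z=(V^z,Z)$ under $\mathbb P_\eta$ obeys a bound of the same form.

\xhdr{Residuals.}
We have
\[
\mu_{\eta,j}(\mathbf Z)=\int_{-\infty}^{t_j}e^{A_c(t_j-t)}b\,\widehat Z_t\,dt,\qquad \widehat Z_t=\E_\eta[Z_t\mid\mathbf Z].
\]
Put $\Xi_x=\int_0^xe^{\beta_{zz}s}\Sigma_ze^{\beta_{zz}^\top s}ds$. For $0\le x\le\delta=t_{i+1}-t_i$, the Markov property and Gaussian conditioning give
\[
\widehat Z_{t_i+x}=e^{\beta_{zz}x}Z_{t_i}+\Xi_xe^{\beta_{zz}^\top(\delta-x)}\Xi_\delta^{-1}\big(Z_{t_{i+1}}-e^{\beta_{zz}\delta}Z_{t_i}\big).
\]
Since $c^{-1}\min(x,1)I\preceq\Xi_x\preceq c\min(x,1)I$, we get $|\widehat Z_t|\le c(|Z_{t_i}|+|Z_{t_{i+1}}|)$ on $[t_i,t_{i+1}]$, whatever the length of the gap. For $t<t_1$, regression on $Z_{t_1}$ gives $|\widehat Z_t|\le c|Z_{t_1}|$. By Minkowski's inequality, $\bar R_j=\sup_{\eta\in\mathcal E'}|R_j(\eta)|$ satisfies
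\begin{equation}\label{eq:resid}
\E[\bar R_j^2\mid t_1,\dots,t_n]\le c .
\end{equation}

\xhdr{Critical values.}
Write $\E^*$ for expectation given the real data. Realize $\mathbf Z^*$ by sampling an independent path $O^{z*}$ with law $\mathbb P_\eta$. Then $L^{z*}_n(\eta)=\|\xi^*\|$, where $\xi^*(k,s)$ is the conditional expectation, given the data and $\mathbf Z^*$, of
\[
\frac1n\sum_{i=1}^{n-k}\one\{\Delta_{i,k}\le s\}\left[\begin{pmatrix}R_{i+k}(\eta)\\0\end{pmatrix}Z_{t_i}^{*\top}+\Big(O^{z*}_{t_{i+k}}Z_{t_i}^{*\top}-H_\eta(\Delta_{i,k})\Big)\right].
\]
Both terms in the square bracket are centered under $\E^*$. For indices $i\le j$, the entries of the first terms have covariance at most $c\bar R_{i+k}\bar R_{j+k}e^{-\kappa(t_j-t_i)}$.

For the second terms, Isserlis' formula expresses the covariance as a sum of two products of covariances. One product has a factor at lag $t_j-t_i$, and the other has a factor at lag $t_{j+k}-t_i\ge t_j-t_i$. So this covariance is at most $ce^{-\kappa(t_j-t_i)}$. Jensen's inequality gives
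\[
\E^*|\xi^*(k,s)|^2\le\frac c{n^2}\sum_{i,j\le n-k}(1+\bar R_{i+k}\bar R_{j+k})\,e^{-\kappa|t_j-t_i|}.
\]
The right side does not depend on $\eta$. By \eqref{eq:resid}, its expectation is at most $cn^{-2}\sum_{i,j}\gamma^{|i-j|}\le c/n$, where $\gamma=\E e^{-\kappa\Delta_{1,1}}<1$.

Markov's inequality gives $c_n(\eta)^2\le\E^*\|\xi^*\|^2/\alpha$. Integrating over $(k,s)$, we conclude that $\sup_{\mathcal E'}c_n(\eta)=O_p(n^{-1/2})$. By claims (I) and (II) of Appendix~\ref{app:iv}, inequality \eqref{eq:lower} applies on $\mathcal E'$. With probability tending to one, every $\eta\in\mathcal S_n\cap\mathcal E'$ thus satisfies $|\eta-\eta_0|\le c\,(c_n(\eta)+\|\xi_n\|)$. This proves (b).

\subsection{Step 3: Necessity of controllability}
Choose $0\ne w\in\mathcal R^\perp$, and put $A'=A_c+e_1w^\top$. Take $w$ so small that replacing $A_c$ by $A'$ keeps $\eta$ in $\mathcal E'$. Let $K'\ne K$ be the first $d_y$ rows of $A'$. Since $V^z$ takes values in $\mathcal R$, it satisfies $dV^z_t=(A'V^z_t+bZ_t)\,dt$.

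Put $V^\perp=V^u+V^w$. For $\varepsilon>0$, let $\psi$ be the stationary solution of $d\psi_t=\varepsilon^{-1}(V^\perp_t-\psi_t)\,dt$. Then $V^\varepsilon=V^z+\psi$ satisfies
\[
dV^\varepsilon_t=\big(A'V^\varepsilon_t+bZ_t+\varepsilon^{-1}(V^\perp_t-\psi_t)-A'\psi_t\big)\,dt .
\]
The triple $(U,V^\perp,\psi)$ is a stable OU process with diagonal diffusion, independent of $Z$. So this is a system of the form \eqref{eq:model} with target $K'$. By mean-square continuity of $V^\perp$, we have $V^\varepsilon_t\to V_t$ in $L^2$ as $\varepsilon\to0$. Hence the autocovariance of $(V^\varepsilon,Z)$ converges to $\Gamma$. Zero diffusion coefficients may be replaced by small enough positive ones without affecting this limit.

Fix $n$. Given the times, $(O_{t_1},\dots,O_{t_n})$ is a nondegenerate Gaussian vector. Indeed, the samples of $Z$ and of $V^w$ are each nondegenerate, and $V^w$ is independent of $(V^z,V^u,Z)$. Convergence of the covariances therefore implies convergence of the conditional laws in total variation. By dominated convergence, the same holds for the joint laws of times and observations.

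A confidence set as in (c) contains $K'$ with probability at least $1-\alpha$ under each approximating system, and hence under the true one. It also contains $K$ with probability at least $1-\alpha$. A union bound proves (c). \qed

\end{document}
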